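# Dynamical cavity equations at arbitrarily late times for noisy systems on sparse random graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamical cavity method describes stochastic dynamics on sparse random graphs through kernels on histories. Its derivation requires independent initial data and a fixed time horizon, whereas many of its applications concern steady states. We prove a form of the method that needs neither restriction. The setting is that of diffusions with nonzero additive noise, a bounded Lipschitz pairwise kernel, and confining or periodic single-site dynamics. The graph is a configuration model with directed and reciprocal edges, bounded third degree moment and finite coupling variance. Neither weak coupling nor detailed balance is assumed. For observations made around any diverging time, the time-integrated mean-square violation of the cavity factorization is bounded by an explicit constant, independent of the length of the observation. Consequently every steady state, including those obtained by sending time to infinity before the system size, solves the cavity equations exactly when the kernels are conditioned on the infinite past. The mean-square residual of a closure with memory $L$ is integrable in $L$, with a bound that involves no relaxation time. For repulsive oscillators on random regular graphs at weak noise, the factorization restarted at a finite time fails, so the constant cannot be replaced by zero. Uniqueness of solutions is not claimed.

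## 1 Introduction

On a sparse graph each degree of freedom receives a few strong inputs, and the natural order parameter is a probability law on histories. The dynamical cavity method closes the equations for this law by treating the branches around a node as independent systems driven by the history of that node. It was developed for discrete spins [2–4] and extended to nonlinear dynamics on directed networks [5]. Metz and Pérez Castillo [1] gave a continuous-time formulation for general pairwise interactions, in which reciprocal edges carry imposed-history kernels. For interacting diffusions, Lacker, Ramanan and Wu [6,7] proved the corresponding local equation.

These derivations send the size $N$ to infinity at fixed time. The branches start independent and have no time to communicate around the cycles of the graph. Neither fact is available in the steady state of a large network. There the configuration may have evolved for a time exponential in $N$, and it may be strongly correlated with the graph.

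The cavity equations are nevertheless used for steady states, through one-time and Markovian closures [8,9] and infinite matrix-product messages [10]. Long times also motivate the finite-memory schemes of [1]. The closest rigorous results concern equilibrium. They include stationary local equations for gradient diffusions on trees [11], an H-theorem for their Markovian version [12], a free-energy analysis of Glauber dynamics [13], and the Bethe-state decomposition of Gibbs measures [14]. We are not aware of a result that connects the cavity equations to the steady states of strongly coupled, non-reversible networks with reciprocal edges.

This paper establishes such a connection for noisy dynamics with bounded interactions, under the assumptions of Sec. 2. We measure the failure of the cavity factorization by comparing two predictions of the drift of a neighbour. One uses the history of the whole neighbourhood, and the other uses only the history of the connecting edge. Theorem 1 bounds the total squared discrepancy over an infinite observation period. A steady state must therefore have zero discrepancy per unit time, which gives the exact equations of Theorem 2.

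The proof applies a vertex-minus-edge entropy to trajectories. This functional and the counting argument behind it are known [15–18], and it is related to the sparse free energy of [12]. The new step is an exact cancellation. The entropy grows at the rate paid for the interaction drift plus the rate of violation of the cavity equations, while the random graph permits only the first of these. The comparison of a bounded boundary term with an extensive bulk term is in the spirit of Holley and Stroock [19].

The paper is organized as follows. Section 2 defines the model. Section 3 formulates the late-time equations and states the theorems. Section 4 proves the entropy balance. Section 5 treats steady states and finite-memory closures, and Sec. 6 gives reductions and a frustrated example. Two technical lemmas are proved in Apps. A and B.

## 2 Model definitions

We consider the equations

$$
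dx_i=[-f(x_i)+b_i]\,dt+\sigma\,dW_i,\qquad 
b_i=g_0(x_i)+\sum_{a\in \mathrm{In}(i)}J_a\,g(x_i,x_a),
\tag{1}
$$

with $\sigma>0$ and independent Brownian motions $W_i$. The sum runs over the inputs of node $i$, and $x_a$ is the variable at the other end of input $a$. The functions $g_0$ and $g$ are bounded and Lipschitz, with $|g|\le1$. The state space is either the line, with $0<\lambda\le f'\le\Lambda$, or the circle $\mathbb R/2\pi\mathbb Z$, with $f=0$. This includes the noisy recurrent network, $f(x)=x$ and $g(x,x')=\tanh x'$, and the noisy Kuramoto model, $g(x,x')=\sin(x'-x)$.

**Graph ensemble.** A node of type $\tau$ has prescribed numbers of incoming, outgoing and reciprocal ports (half-edges), $d_\tau$ in total, numbered in an order fixed by $\tau$. Incoming ports are matched uniformly to outgoing ports. Reciprocal ports are matched uniformly to each other. The partner of $a$ is $\bar a$, and $\mathrm{In}(i)$ consists of the incoming and reciprocal ports of $i$.

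The empirical type law converges to a law $p$, and the empirical third moment of the degree stays bounded. The limiting mean numbers of incoming and reciprocal ports are $c_\to$ and $c_\leftrightarrow$. Each class of edges is either absent or has positive limiting mean.

Couplings are independent between edges and have finite second moments. An incoming port carries $\mathbf J_a=J_a\sim p_J$. A reciprocal port carries $\mathbf J_a=(J_a,J_{\bar a})\sim p_\leftrightarrow$, where the law $p_\leftrightarrow$ is invariant under exchange of its coordinates. The two couplings need not be equal.

Loops and multiple edges are allowed. One may also condition the graph on an event of probability bounded away from zero, such as simplicity of a regular graph. This only multiplies the probability bounds below by a constant.

Put $\beta_i=\|g_0\|_\infty+\sum_{a\in\mathrm{In}(i)}|J_a|$, so that $|b_i|\le\beta_i$. Define

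$$
\rho_i=\begin{cases}\Big(1+\dfrac1\lambda+\dfrac{\Lambda-\lambda}{4\lambda}\Big)\beta_i&\text{on the line},\\[2mm] \pi+2\beta_i&\text{on the circle},\end{cases}
\qquad C_\star=\overline{\rho^2},
\tag{2}
$$

where the bar averages over a node with type law $p$ and over its couplings. For the recurrent network, $C_\star=4\,\overline{(\sum_a|J_a|)^2}$.

**Initial data and observation time.** The initial condition $x(0)$ and the observation time $t_N$ may depend on the weighted graph. These three objects are jointly independent of the noise. We assume $t_N\to\infty$ in probability, at any rate. On the line we also assume that $N^{-1}\sum_i x_i(0)^2$ has bounded expectation.

**Late-time states.** The input tree of a node is obtained by following inputs recursively, without reversing the edge just used. It is marked by types, port numbers, couplings and the shifted histories $x(t_N+\cdot)$. Histories are extended constantly before the initial time. Let $L_N$ be the empirical law of the $N$ input trees, with the topology of convergence at finite depth and on compact time intervals.

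A *late-time state* is a subsequential limit in distribution of $L_N$. It is a random probability law $P$ on marked trees with root $o$. We write $\langle\cdot\rangle$ for expectation under $P$ and $\mathbb E$ for expectation over $P$. Conditional expectations are always taken at fixed $P$.

A *steady state* is a late-time state whose distribution is invariant under time shifts. There are two main examples:

- $x(0)$ is drawn from the invariant law of the finite network. This is the limit $t\to\infty$ taken before $N\to\infty$.
- $x(0)$ is any admissible initial condition, and $t_N$ is independent of everything else and uniform on $[0,T_N]$, with $T_N\to\infty$.

A realization of $P$ need not itself be time-independent, so collective oscillations are allowed.

**Reference law.** We call the dynamics $dY=-f(Y)dt+\sigma dW$ *free*, and denote its invariant law by $\nu$. Let $R$ be the law of the following marked Galton–Watson tree. The root has type law $p$. A child reached through a directed edge has type $\tau$ and a given outgoing entry port with probability $p_\tau/c_\to$. For a reciprocal edge and a given reciprocal entry port, the probability is $p_\tau/c_\leftrightarrow$. Couplings are independent, and the vertices carry independent stationary free histories.

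## 3 Path-measure cavity equations at late times

We first specify the data attached to nodes and edges. For an outgoing or reciprocal port $a$ of node $i$, define the branch sent through $a$ by

$$
B^1(a)=x_i,\qquad 
B^{n+1}(a)=\Big(x_i,\tau_i,a,\big(\mathbf J_{a'},B^n(\bar a')\big)_{a'\in\mathrm{In}(i)\setminus a}\Big).
$$

A port is recorded only by its number at its node. The neighbourhood of $i$ and the datum of an input $a$ are

$$
V^n(i)=\Big(x_i,\tau_i,\big(\mathbf J_a,B^n(\bar a)\big)_{a\in\mathrm{In}(i)}\Big),\qquad
E^n(a)=\begin{cases}B^n(\bar a),&a\text{ incoming},\\ \big(\mathbf J_a,B^n(\bar a),B^n(a)\big),&a\text{ reciprocal}.\end{cases}
$$

We write $V^n=V^n(o)$ and call $V^1$ the star. The suffix $[s,t]$ restricts all histories to that interval. Note that $B^{n+1}(a)$ is a function of $V^n(i)$ and $a$.

The *port laws* are

$$
\langle F\rangle_\to=\frac1{c_\to}\Big\langle\sum_{a\text{ incoming}}F(a)\Big\rangle,\qquad
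\langle F\rangle_\leftrightarrow=\frac1{c_\leftrightarrow}\Big\langle\sum_{a\text{ reciprocal}}F(a)\Big\rangle,
$$

where $a$ runs over ports of the root. The outgoing port law is defined in the same way. Counting each edge from its two ends gives two symmetries, valid for all $n$:

- **(S1)** $B^n(\bar a)$ under the incoming port law has the law of $B^n(a)$ under the outgoing port law.
- **(S2)** Under the reciprocal port law, the law of $E^n(a)$ is invariant under reversal of the edge.

Let $v$ be a vertex of depth $|v|\le n$ in the branch of the input $a$. For $-\infty\le s\le t$, consider two predictions of its drift,

$$
\hat b_v(s,t)=\big\langle b_v(t)\,\big|\,V^n[s,t]\big\rangle,\qquad
\gamma_v(s,t)=\big\langle b_v(t)\,\big|\,E^n(a)[s,t]\big\rangle_{\to\text{ or }\leftrightarrow}.
\tag{3}
$$

The second uses the port law of the class of $a$. The *cavity defect* is

$$
\delta_n(s,t)=\Big\langle\sum_{|v|=n}\big(\hat b_v(s,t)-\gamma_v(s,t)\big)^2\Big\rangle.
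\tag{4}
$$

To relate (4) to path measures, we use the following classical result [21, Ch. 7].

**Lemma 1.** *Let $dw=b\,dt+\sigma dW$ in $\mathbb R^m$ on $[s,T]$, with $w(s)=0$. Suppose that $W$ is a Brownian motion for a filtration to which $b$ is adapted, and that $\int|b|^2dt$ has finite mean. Let $X$ be a datum known at time $s$, and let $\hat b(t)$ be the conditional mean of $b(t)$ given $X$ and $w[s,t]$. Then $\sigma^{-1}(w-\int\hat b\,dt)$ is a Brownian motion for the observed filtration. Given $X$, the law of $w$ has density*

$$
\mathcal E(\hat b)=\exp\Big(\frac1{\sigma^2}\int_s^T\hat b\cdot dw-\frac1{2\sigma^2}\int_s^T|\hat b|^2dt\Big)
$$

*with respect to its law at zero drift. The mean relative entropy is the expectation of $(2\sigma^2)^{-1}\int_s^T|\hat b|^2dt$.*

We apply this with $dw_v=dx_v+f(x_v)dt$, and write $\mathcal E_v$ for the exponential in coordinate $v$. For $n=1$, set

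$$
\mathcal T[x_o\mid (x_a)]=\mathcal E_o(b_o),\qquad \mathcal K_a[x_a\Vert x_o]=\mathcal E_a(\gamma_a).
$$

The factor $\mathcal T$ is the transition weight of the root. The factor $\mathcal K_a$ plays the role of the imposed-history kernel of [1]. It depends only on the edge datum, so for a directed edge it does not involve $x_o$.

By Lemma 1, the true density of the star given $V^1[s,s]$ is $\mathcal T\prod_a\mathcal E_a(\hat b_a)$. The cavity method replaces it by $\mathcal T\prod_a\mathcal K_a$. The mean logarithm of the ratio is

$$
\Big\langle\log\prod_a\frac{\mathcal E_a(\hat b_a)}{\mathcal K_a}\Big\rangle=\frac1{2\sigma^2}\int_s^T\delta_1(s,t)\,dt .
\tag{5}
$$

Thus the cavity factorization holds exactly when the defect vanishes for almost every $t$.

The factorization is a closed equation for the star law. Indeed, by (S1) and (S2) at depth two, $\gamma_a$ can be computed from the drift $b_o$ of the root. For a directed edge one conditions on the root history under the outgoing port law. For a reciprocal edge one conditions on the reversed edge datum.

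**Theorem 1 (finite total defect).** *Under the assumptions of Sec. 2, the sequence $L_N$ is tight. For every late-time state, every $n\ge1$ and every $s\in[-\infty,\infty)$, almost surely*

$$
\int_s^\infty\delta_n(s,t)\,dt\le C_\star .
\tag{6}
$$

The constant does not depend on the noise amplitude, the depth, the initial condition or the observation time. In particular, (5) stays bounded as $T\to\infty$.

**Theorem 2 (steady-state cavity equations).** *Under the assumptions of Sec. 2, let $P$ be a steady state. Almost surely, $\delta_n(-\infty,t)=0$ for all $n$ and almost every $t$.*

*Build the kernels from $\gamma_a(-\infty,t)$. Then for all $s<T$, the law of the star on $[s,T]$, given its past, has density*

$$
\mathcal T[x_o\mid(x_a)]\prod_{a\in\mathrm{In}(o)}\mathcal K_a[x_a\Vert x_o]
\tag{7}
$$

*with respect to free continuation. The kernels are normalized in $x_a$ and satisfy, almost everywhere,*

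$$
\mathcal K[x_o\Vert x_{a_0}]=\Big\langle\int\mathcal T[x_o\mid(x_a)]\prod_{a\in\mathrm{In}(o)\setminus a_0}\mathcal K_a[x_a\Vert x_o]\,[dx_a]\Big\rangle_{\rm past}.
\tag{8}
$$

*Here $a_0$ is a reciprocal or outgoing port, and $[dx_a]$ is the law of the free continuation. The bracket averages the type, the other couplings and the other past histories, under the port law of $a_0$ conditioned on the past of its edge datum. For an outgoing port that datum is the root history, and $x_{a_0}$ is absent.*

Equations (7) and (8) have the form of the node and edge barycenter equations of [1]. The product initial law is replaced by the law of the pasts, which obeys the same equations at earlier times. A reciprocal kernel may depend on both couplings of its edge.

## 4 Entropy balance and the defect bound

For a datum $X$, let $D(X)$ be the relative entropy of its law under $P$ with respect to its law under $R$. Define $D_\to$ and $D_\leftrightarrow$ in the same way from the port laws. We study

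$$
\Xi_n[s,T]=D(V^n[s,T])-c_\to D_\to(E^n[s,T])-\frac{c_\leftrightarrow}2D_\leftrightarrow(E^n[s,T]),
\tag{9}
$$

for finite $s\le T$. We bound it from above using the graph ensemble, show that it is nonnegative, and then compute its growth exactly.

### 4.1 Comparison with the free dynamics

Let $Y_i$ be a stationary free process driven by $W_i$, with the $Y_i(0)$ drawn independently from $\nu$. The following lemma is proved in App. A.

**Lemma 2.** *The empirical laws of the input trees marked by $(x,Y)$ are tight. Almost surely, every limit satisfies (S1), (S2) and the following properties.*

1. *The weighted tree marked by $Y$ has law $R$.*
2. *The noises $W_v$ driving $Y_v$ are independent Brownian motions for the filtration generated by the weighted tree and the histories of $(x,Y)$. The process $x$ solves (1) with these noises.*
3. *On the line, $|x_v-Y_v|\le\beta_v/\lambda$.*

*At finite $N$, the last bound holds on compact intervals up to an error that vanishes in empirical mean square, in probability. The empirical means of $\rho_i^2$ and $\int_s^Tb_i^2dt$ converge, jointly with $L_N$, to their averages under $P$.*

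We use a coupling by change of measure, in the spirit of [20]. On $[s-1,T]$ put

$$
u=x-Y,\qquad \theta(t)=\min(1,t-s+1),\qquad Z=Y+\theta u .
$$

On the circle, $u$ is the continuous real lift with $u(s-1)\in(-\pi,\pi]$. The process $Z$ starts from $Y(s-1)$ and equals $x$ on $[s,T]$. It satisfies $dZ=[-f(Z)+r]dt+\sigma dW$, where

$$
r=\dot\theta u+\theta b+f(Z)-(1-\theta)f(Y)-\theta f(x).
\tag{10}
$$

On $[s,T]$ we have $r=b$. On the line, the last three terms of (10) sum to at most $\theta(1-\theta)(\Lambda-\lambda)|u|$ in absolute value. On the circle, $|u|\le\pi+\beta$ on $[s-1,s]$. In both cases $|r_v|\le\rho_v$ on the limiting tree. At finite $N$ this holds up to the error in Lemma 2.

The first consequence is that all terms of (9) are finite. Condition on the weighted tree and apply Lemma 1 to $Z$. The histories on $[s,T]$ of any finite set of vertices then have relative entropy at most $(T-s+1)\sum_v\rho_v^2/(2\sigma^2)$. For the vertices of $V^n$ or $E^n$ this bound has finite mean, because size-biased degrees and couplings have finite second moments. Convexity of relative entropy gives the claim.

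The second consequence concerns the finite network. Denote its law by $\mathbb P_N$, and define

$$
M=\frac1\sigma\sum_i\int_{s-1}^Tr_i\,dW_i,\qquad \frac{d\mathbb Q_N}{d\mathbb P_N}=e^{-M-[M]/2},
$$

where $[M]$ is the quadratic variation. On the event $t_N+s-1<0$, whose probability vanishes, take $Z=Y$ and $r=0$. The drift $r$ is bounded given the initial data, so Girsanov's theorem applies. Under $\mathbb Q_N$ the weighted graph keeps its law, and the $Z_i$ are independent stationary free processes, independent of the graph.

Since $[M]=O(N)$ in probability, $M=o(N)$ in probability. Therefore

$$
\frac1N\log\frac{d\mathbb P_N}{d\mathbb Q_N}\le\frac1{2\sigma^2}\Big(C_\star+\frac1N\sum_i\int_s^Tb_i^2\,dt\Big)+o(1)
\tag{11}
$$

in probability. The entire evolution before time $s$ enters only through $C_\star$.

The next lemma, proved in App. B, is the counting bound of [15–18] in the form needed here.

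**Lemma 3.** *With $\mathbb Q_N$ as above, suppose that $N^{-1}\log(d\mathbb P_N/d\mathbb Q_N)\le\ell_N+o(1)$ in probability and that $(L_N,\ell_N)\to(P,\ell)$ in distribution. Then $\Xi_n[s,T]\le\ell$ almost surely.*

Combining it with (11), we obtain

$$
\Xi_n[s,T]\le\frac1{2\sigma^2}\Big(C_\star+\int_s^T\langle b_o(t)^2\rangle\,dt\Big).
\tag{12}
$$

### 4.2 Positivity

**Lemma 4.** *Almost surely, $\Xi_n[s,s]\ge0$.*

*Proof.* We follow the monotonicity argument of [15]. All histories are restricted to time $s$. Extend the definitions to $n=0$ by letting $B^0$ be empty. The couplings have their reference law, so $\Xi_0=D(V^0)\ge0$. It suffices to prove $\Xi_{n+1}\ge\Xi_n$.

Let $\Delta_a$ be the information added when $B^n(\bar a)$ is extended to $B^{n+1}(\bar a)$. Under $R$, given $V^n$, the $\Delta_a$ are independent. The law of each depends only on $B^n(\bar a)$ and the class of $a$. Let $h_\to$ and $h_\leftrightarrow$ be the conditional relative entropies of $\Delta_a$ given $(V^n,a)$ under the two port laws. The chain rule and superadditivity with respect to a product law give

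$$
D(V^{n+1})-D(V^n)\ge c_\to h_\to+c_\leftrightarrow h_\leftrightarrow .
$$

By convexity, a conditional relative entropy can only decrease when we discard conditioning data on which the reference kernel does not depend. Hence $D_\to(E^{n+1})-D_\to(E^n)\le h_\to$.

For a reciprocal edge, let $\Delta_a'$ be the extension on the side of the root. The chain rule and (S2) give

$$
D_\leftrightarrow(E^{n+1})-D_\leftrightarrow(E^n)=D_\leftrightarrow(\Delta_a\mid E^n)+D_\leftrightarrow(\Delta_a\mid E^n,\Delta_a').
$$

Both conditioning data are functions of $(V^n,a)$, so the right side is at most $2h_\leftrightarrow$. Substitution in (9) finishes the proof. ∎

### 4.3 Proof of Theorem 1

Apply Lemma 1 to each term of (9). The weights defining the port laws depend only on the tree, so the $W_v$ remain Brownian under these laws. Since $b_o$ is a function of the star,

$$
D(V^n[s,T])-D(V^n[s,s])=\frac1{2\sigma^2}\int_s^T\Big\langle b_o^2+\sum_{a\in\mathrm{In}(o)}\ \sum_{v\in B^n(\bar a)}\hat b_v^2\Big\rangle dt.
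$$

A directed edge datum contains one branch. A reciprocal datum contains two, and they contribute equally by (S2) at depth $n+1$. This cancels the factor $1/2$ in (9). The two edge terms together therefore increase by

$$
\frac1{2\sigma^2}\int_s^T\Big\langle\sum_{a\in\mathrm{In}(o)}\ \sum_{v\in B^n(\bar a)}\gamma_v^2\Big\rangle dt .
$$

Under a port law, $\hat b_v$ is the conditional mean of $b_v$ given $(V^n[s,t],a)$, and $E^n(a)[s,t]$ is a function of this pair. By orthogonality, the mean of $\hat b_v^2-\gamma_v^2$ equals the mean of $(\hat b_v-\gamma_v)^2$. For $|v|<n$, all inputs of $v$ belong to $E^n(a)$, so $\hat b_v=\gamma_v=b_v$. We obtain the identity

$$
\Xi_n[s,T]=\Xi_n[s,s]+\frac1{2\sigma^2}\int_s^T\Big(\langle b_o(t)^2\rangle+\delta_n(s,t)\Big)dt .
\tag{13}
$$

The term $\int\langle b_o^2\rangle dt$ cancels between (12) and (13). By Lemma 4,

$$
\int_s^T\delta_n(s,t)\,dt\le C_\star-2\sigma^2\,\Xi_n[s,s]\le C_\star .
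$$

Letting $T\to\infty$ through the integers proves (6) for finite $s$. As $s\to-\infty$ through the integers, martingale convergence gives $\delta_n(s,t)\to\delta_n(-\infty,t)$ for each $t$. Fatou's lemma proves the remaining case. Tightness is part of Lemma 2. ∎

## 5 Steady states and finite-memory closures

### 5.1 Proof of Theorem 2

In a steady state, $\mathbb E\,\delta_n(-\infty,t)$ does not depend on $t$. By Theorem 1 its integral over the real line is finite, so it is zero. Lemma 1, with $X$ the past of the star, now gives (7).

These densities are strictly positive. Indeed, given the weighted tree and its whole past, the drifts of finitely many vertices are bounded. The law of their continuation is therefore equivalent to the free law, and averaging preserves this property.

For fixed $x_o$, each $\mathcal K_a$ is a stochastic exponential in $x_a$, so its integral is at most one. The integral of $\prod_a\mathcal K_a$ over the free continuation of the whole star is the conditional mean of $\mathcal T^{-1}$ under $P$. This mean is one, because $b_o$ is bounded given the couplings of the star. Hence each kernel integrates to one for almost every $x_o$.

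For a reciprocal port $a_0$, Lemma 1 and (S2) show that the density of the edge, given its past, is

$$
\mathcal K[x_{a_0}\Vert x_o]\,\mathcal K[x_o\Vert x_{a_0}].
$$

The same density results from integrating (7) over the other inputs and averaging over the remaining past data. Cancelling the positive factor $\mathcal K[x_{a_0}\Vert x_o]$ gives (8). For an outgoing port, (S1) identifies the density of the root history with the directed kernel, and the same integration gives (8). ∎

### 5.2 Realization on a tree

The cavity method postulates a process on a tree whose branches are independent given the edge histories. Theorem 2 supplies one.

**Corollary 1.** *For almost every realization of a steady state $P$, there is a random weighted tree carrying a solution of (1) at all real times, with the same star law as $P$. For every $T$, its histories up to $T$ have the Bethe–Peierls form: in each generation, the stars are drawn independently from the appropriate port law, conditioned on the datum $E^1$ of the edge to the parent.*

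*Proof.* Let $\widetilde P^m_T$ be the law obtained by this rule up to depth $m$. The rule is well defined by (S1) and (S2). Fix $s<T$. By (7) and Bayes' formula, the law used to extend the tree at a vertex $v$ is the corresponding law at time $s$, followed by free continuation and multiplied by

$$
\frac{\mathcal T_v}{\mathcal K_v}\prod_{v'\text{ child of }v}\mathcal K_{v'}.
$$

The kernels of interior vertices cancel in the product. Thus $\widetilde P^m_T$ is the free continuation of $\widetilde P^m_s$, multiplied by

$$
\prod_{|v|<m}\mathcal T_v\prod_{|v|=m}\mathcal K_v .
$$

This factor is a stochastic exponential, so its mean given the past is at most one. Its total mean is one, so its conditional mean is one. The laws are therefore consistent in $T$ as well as in $m$. By Girsanov's theorem the interior vertices solve (1), and Kolmogorov's extension theorem completes the construction. ∎

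### 5.3 Finite memory

Suppose that only the law of the star on the window $[t-L,t]$ is retained. Let $\Phi$ be a bounded function of this window. Let $\psi$ be a smooth, compactly supported function of the current values, for a fixed root type. By Itô's formula, the right derivative of $\langle\Phi\,\psi(x(t+h))\rangle$ at $h=0$ is determined by the window law, except for the term

$$
\Big\langle\Phi\sum_a b_a(t)\,\partial_a\psi\Big\rangle ,
$$

where $b_a$ is the interaction drift of the neighbour at input $a$.

The *memory-$L$ closure* replaces $b_a(t)$ by $\gamma_a(t-L,t)$, which the window law does determine. By the Cauchy–Schwarz inequality, the true state satisfies the closed equation up to a residual of at most

$$
\delta_1(t-L,t)^{1/2}\,\big\langle\Phi^2|\nabla\psi|^2\big\rangle^{1/2}.
$$

**Corollary 2.** *For a steady state, let $\varepsilon_n(L)=\mathbb E\,\delta_n(-L,0)$. Then*

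$$
\int_0^\infty\varepsilon_n(L)\,dL\le C_\star,\qquad \lim_{L\to\infty}\varepsilon_n(L)=0 .
\tag{14}
$$

*In particular, $\varepsilon_n(L)\le2C_\star/L_0$ on at least half of every interval $[L_0,2L_0]$.*

*Proof.* Shift invariance gives $\varepsilon_n(L)=\mathbb E\,\delta_n(0,L)$, so the integral bound follows from (6). The limit follows from Theorem 2 and martingale convergence, with $\delta_n$ dominated by the constant $\langle\sum_{|v|=n}\beta_v^2\rangle$. The last assertion is Markov's inequality. ∎

No mixing assumption enters (14), so it also applies at critical points and in glassy phases. It is a consistency estimate and does not assert that an iteration of the closure converges. The closure also differs from the rolling schemes of [1], since it keeps the joint law of the windows, the degree and the couplings of a star.

## 6 Representative reductions and a frustrated reciprocal case

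The finite-time theory provides a check. Take $t_N=0$, $s=0$, and independent initial values with a common law, independent of the graph. One can then start $Y$ at $x(0)$, use this initial law in $R$, and omit the interpolation. The same proof gives (6) with zero on the right side, which is the known factorization [1,7].

On a fully directed graph no kernel depends on the receiving node. Equations (7) and (8) then reduce to the path-probability equation of [5], conditioned on the past.

With reciprocal edges, conditioning on the past cannot in general be replaced by conditioning on the values at one time.

**Proposition 1.** *Consider a uniform simple $d$-regular graph with $d\ge3$. Take the circle model with $g_0=0$, $g(x,x')=\sin(x'-x)$ and all couplings equal to $-1$, started from its invariant law. Suppose that*

$$
0<\sigma^2\le\frac12-\frac{\sqrt{d-1}}d .
$$

*Then, for every $s$, almost surely $\int_s^T\delta_1(s,t)\,dt>0$ for all $T>s$.*

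*Proof.* The star and edge laws are absolutely continuous with respect to $R$ by Sec. 4.1. Blumenthal's zero–one law, reverse martingale convergence and continuity of $b$ give $\delta_1(s,t)\to\delta_1(s,s)$ as $t\downarrow s$. It suffices to show that $\delta_1(s,s)>0$. All variables below are taken at time $s$.

Put $\kappa=2/\sigma^2$. The invariant density is proportional to $\exp[-\kappa\sum_{\{i,j\}}\cos(x_i-x_j)]$, with the sum over edges. For a smooth function $\varphi$ of the star and a vertex $v$ of the star, almost surely

$$
\langle\partial_v\varphi+\kappa b_v\varphi\rangle=0.
\tag{15}
$$

To see this, let $A_i$ be the integrand evaluated at root $i$. Integration by parts shows that $A_iA_j$ has mean zero unless $A_j$ depends on the variable differentiated in $A_i$. For each $i$ this leaves boundedly many $j$, so $N^{-1}\sum_iA_i\to0$ in mean square. A countable dense family of test functions gives (15).

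By (15), the density $q$ of the star has a weak gradient bounded by a constant times $q$. The same inequality holds for its mollifications, so $q$ is positive and $\log q$ is Lipschitz.

Suppose that $\delta_1(s,s)=0$. Then $\partial_a\log q=\kappa\gamma(x_a,x_o)$, with the same function $\gamma$ for every neighbour. Hence the neighbours are independent and identically distributed given $x_o$.

Write $S_a=\sin(x_o-x_a)$ and $C_a=\cos(x_o-x_a)$, so that $b_o=\sum_aS_a$. Taking $v=o$ and $\varphi=b_o$ in (15) gives $\langle b_o^2\rangle\le d/\kappa$. Conditional independence makes the cross terms $\langle S_aS_{a'}\rangle$ nonnegative, so $\langle S_a^2\rangle\le1/\kappa$.

Given the neighbours, $x_o$ has density proportional to $\exp(-\kappa\sum_aC_a)$. Comparing $x_o$ with $x_o+\pi$ shows that the event that all $C_a\ge1/2$ has probability at most $e^{-\kappa d}$. Conditional independence and Jensen's inequality then give $P(C_a\ge1/2)\le e^{-\kappa}$. When $C_a<1/2$ we have $1+C_a\le2S_a^2$. Thus

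$$
\langle1+C_a\rangle\le\frac2\kappa+2e^{-\kappa}<2\sigma^2\le1-\frac{2\sqrt{d-1}}d .
$$

By Friedman's theorem [22], the smallest adjacency eigenvalue is at least $-2\sqrt{d-1}-o(1)$ with probability tending to one. Applying this to the vector $(e^{\mathrm i x_j})_j$ gives $\langle C_a\rangle\ge-2\sqrt{d-1}/d$, a contradiction. ∎

In this example the cavity factorization restarted at a finite time is false on every horizon. Its total error is nevertheless finite, and the equations conditioned on the infinite past are exact.

## 7 Conclusions

For noisy dynamics with bounded pairwise interactions on the sparse ensembles of Sec. 2, the dynamical cavity equations extend beyond finite times. Whatever correlations the network has built up, they produce only a finite total violation of the cavity factorization. Every steady state solves the equations with infinite memory, and the residual of the memory-$L$ closure obeys the sum rule (14).

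These results do not select a solution when there are several. In particular, they do not identify the steady state with the long-time limit of the solution started from independent data. The proof also leaves out deterministic dynamics and unbounded kernels, such as the Lotka–Volterra interaction in abundance variables. Since $C_\star$ does not depend on $\sigma$, the weak-noise limit is a natural next case.

## Appendix A: Proof of Lemma 2

The weighted configuration model with independent node marks converges locally in probability to its Galton–Watson tree, by the standard exploration argument (see [16] for coloured half-edges). The shifted processes $Y_i$ are independent of each other and of the graph. This proves property 1.

Local convergence has a further consequence. For each depth and each $\epsilon>0$ there is a degree cutoff such that, with probability tending to one, all but $\epsilon N$ of the truncated input trees consist of distinct nodes with degrees below the cutoff. Each node lies in boundedly many such trees. Tightness therefore reduces to tightness of the marks of a uniformly chosen node.

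The difference $u_i=x_i-Y_i$ satisfies

$$
\dot u_i=f(Y_i)-f(x_i)+b_i .
\tag{A.1}
$$

On the line, in unshifted time, this gives

$$
|u_i(t)|\le\beta_i/\lambda+e^{-\lambda t}|u_i(0)| .
$$

At times $t_N+O(1)$ the last term vanishes in empirical mean square, in probability. Thus $u_i$ is bounded and Lipschitz on compact intervals, with tight constants. On the circle, $|\dot u_i|\le\beta_i$. This proves tightness and property 3. The integrated form of (A.1) is a closed condition, so (1) holds in the limit.

It remains to identify the noises. Fix rational times $t<t'$, a finite tree shape and a rational vector $(\zeta_v)$ indexed by its vertices. Let $\Phi$ be a bounded continuous function of the weighted tree and its histories up to $t$, supported on this shape. Consider

$$
A=\Phi\cdot\Big(e^{\mathrm i\sum_v\zeta_v(W_v(t')-W_v(t))}-e^{-|\zeta|^2(t'-t)/2}\Big).
$$

This is a bounded continuous function of the marked tree. Discard the $o(N)$ roots whose tree repeats a node. Given the past at time $t$, the value $A_i$ at root $i$ has mean zero. It is conditionally independent of $A_j$ unless the two trees share a node, which happens for boundedly many $j$. Hence $N^{-1}\sum_iA_i\to0$ in probability, and $\langle A\rangle=0$ almost surely. A countable determining family and continuity of paths give property 2.

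Finally, $\beta_i^2\le2\|g_0\|_\infty^2+2d_{\tau_i}\sum_aJ_a^2$. The moment assumptions make the degree and $\beta_i^2$ uniformly integrable for a uniformly chosen node. This gives the convergence of the empirical means. It also allows (S1) and (S2), which are exact at finite $N$, to pass to the limit. ∎

## Appendix B: Proof of Lemma 3

**Finite marks and bounded degrees.** Use $Z_i[s,T]$ as the mark of node $i$. With probability tending to one, these marks all equal $x_i[s,T]$. Fix finite partitions of the path space and of the real line of couplings, with boundaries that are null under $R$. Replace each mark by its cell, and discard cells of zero reference probability. Write $\omega(\cdot)$ for the reference probability of a history cell or a coupling cell.

Fix a cutoff $m$. Split each node of degree greater than $m$ into nodes with one port each. The new nodes inherit its history cell and receive one of three special types, according to the kind of port. The matching remains uniform, and there are $O(N/m^2)$ special nodes. Each branch and each edge datum of the split graph is a function of the corresponding original datum.

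Let $\mu_N$ count the values of $V^n$ in the split graph, with mass $1/N$ per node. It is a measure on a fixed finite set and takes polynomially many values. A possible value $\mu$ determines counting measures $\mu_\to$ and $\mu_\leftrightarrow$ of edge data, with mass $1/N$ per input port. In the next formulas, $p_\tau$, $c_\to$ and $c_\leftrightarrow$ denote the corresponding masses computed from $\mu$. Put

$$
\Omega(V)=\omega(x_o)\prod_{a\text{ incoming}}\omega(\mathbf J_a)\prod_{a\text{ reciprocal}}\omega(\mathbf J_a)^{1/2},
$$

$$
S(\mu)=\sum_V\mu(V)\log\frac{\mu(V)}{p_{\tau(V)}\Omega(V)}-\sum_e\mu_\to(e)\log\frac{\mu_\to(e)}{c_\to}-\frac12\sum_e\mu_\leftrightarrow(e)\log\frac{\mu_\leftrightarrow(e)}{c_\leftrightarrow}.
$$

The function $S$ is continuous.

**Counting.** The number of assignments of values $V$ to the nodes, respecting types and with counts $N\mu$, is at most

$$
\exp\Big(-N\sum_V\mu(V)\log\frac{\mu(V)}{p_{\tau(V)}}\Big).
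$$

An assignment prescribes all marks and the edge datum at every port. A compatible matching must join ports with equal data, or with reversed data in the reciprocal case.

The fraction of compatible directed matchings is at most $\prod_e(N\mu_\to(e))!/(Nc_\to)!$. For reciprocal ports, each unordered pair of distinct, mutually reversed data contributes $(N\mu_\leftrightarrow(e))!$. Each datum equal to its own reverse contributes $(N\mu_\leftrightarrow(e)-1)!!$. The total number of reciprocal matchings is $(Nc_\leftrightarrow-1)!!$. By Stirling's formula, the probability of a compatible matching is at most

$$
N^{O(1)}\exp\Big(N\sum_e\mu_\to(e)\log\frac{\mu_\to(e)}{c_\to}+\frac N2\sum_e\mu_\leftrightarrow(e)\log\frac{\mu_\leftrightarrow(e)}{c_\leftrightarrow}\Big).
$$

Given the matching, the $\mathbb Q_N$-probability of the prescribed marks is at most $\exp\big(N\sum_V\mu(V)\log\Omega(V)+CN/m^2\big)$. The error term removes the history factors of the special nodes. Its constant $C$ depends on the partitions but not on $m$ or $N$. Multiplying the three bounds gives

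$$
\mathbb Q_N(\mu_N=\mu)\le N^{O(1)}e^{-NS(\mu)+CN/m^2}.
$$

Summing over $\mu$ shows that $e^{NS(\mu_N)}\,d\mathbb Q_N/d\mathbb P_N$ has $\mathbb P_N$-mean at most $N^{O(1)}e^{CN/m^2}$. By Markov's inequality,

$$
S(\mu_N)\le\ell_N+C/m^2+o(1)\quad\text{in probability}.
\tag{B.1}
$$

**Passage to the limit.** By Sec. 4.1, the law of $V^n[s,T]$ under $P$ is absolutely continuous with respect to its law under $R$. Cell boundaries are therefore null under $P$. Together with uniform integrability of the degree, this shows that $\mu_N$ converges, jointly with $(L_N,\ell_N)$, to the measure $\mu$ obtained from $P$ by the same discretization and splitting. Hence $S(\mu)\le\ell+C/m^2$ almost surely.

Let $\mu^0$, $\mu^0_\to$ and $\mu^0_\leftrightarrow$ be the measures obtained in this way from $R$. Let $q$ denote the reference law of a discretized, split branch of the appropriate class. Then

$$
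\mu^0(V)=p_\tau\,\omega(x_o)\prod_a\omega(\mathbf J_a)\,q(B_a),
$$

$$
\mu^0_\to(B)=c_\to\, q(B),\qquad \mu^0_\leftrightarrow(\mathbf J,B,B')=c_\leftrightarrow\,\omega(\mathbf J)\,q(B)\,q(B').
$$

Write $H(\mu|\mu^0)=\sum\mu\log(\mu/\mu^0)$. The terms containing $\log q$ cancel, using (S2) for reciprocal edges, so that

$$
S(\mu)=H(\mu|\mu^0)-H(\mu_\to|\mu^0_\to)-\tfrac12H(\mu_\leftrightarrow|\mu^0_\leftrightarrow).
$$

By data processing, the two edge entropies are at most $c_\to D_\to(E^n[s,T])$ and $c_\leftrightarrow D_\leftrightarrow(E^n[s,T])$.

The special nodes contribute a nonnegative amount to $H(\mu|\mu^0)$, because they have equal total mass under $\mu$ and $\mu^0$. The other nodes contribute the relative entropy of $V^n[s,T]$ on a finite $\sigma$-field, in which roots of degree greater than $m$ form a single atom.

Let $m\to\infty$, and then refine the partitions along a sequence that generates the Borel sets. These $\sigma$-fields increase to the full one, so their relative entropies increase to $D(V^n[s,T])$. We conclude that $\Xi_n[s,T]\le\ell$. ∎
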